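# Simulated Annealing: A Proof of Convergence for Ergodic Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that simulated annealing converges in probability on any measurable space and for any measurable cost, provided the proposal chain is reversible and ergodic with respect to a probability measure and the initial law has a density. The inverse temperature must increase to infinity with $\limsup_t \log t/\phi(t)\ge\Delta$, where $\Delta\le\infty$ is the height of the highest transition above the minimal cost. No spectral gap, minorization, drift condition or topology is used. For the Metropolis rule this condition is the best possible in terms of $\Delta$, even among countable problems with no nonglobal local minimum. For the blind rule of Granville, Křivánek and Rasson, which requires a cost bounded above, we also remove reversibility and obtain necessary and sufficient conditions for convergence in probability and for almost sure convergence.

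## I. Introduction

Simulated annealing searches for the maximum of a function $\pi$ by proposing random moves and accepting them with a probability governed by a decreasing temperature. Granville, Křivánek and Rasson [8] studied a *blind* version, in which this probability depends on the current configuration only. Their Theorem 3.1 asserts convergence on a finite set of images, with inverse temperature $\lfloor\log_\mu t\rfloor$ and $\mu$ sufficiently large. They also placed the blind rule in a family, indexed by a function $Q$, that contains the Metropolis rule.

On finite spaces the question is settled. Hajek [10] showed that the depth of the deepest nonglobal local minimum determines which monotone schedules succeed. Tsitsiklis [16] and Trouvé [15] treated nonreversible chains. On infinite spaces, the theorems known to us need more than ergodicity of the proposals. They rely on Dobrushin coefficients [9], on proposal densities bounded below [2], on drift and minorization [1], [6], or on Poincaré-type inequalities [12], [18]. Fournier and Tardif [7] removed the usual gradient conditions for diffusions in $\mathbb R^d$. They assume a smooth coercive cost with finite critical height and an integrable Gibbs weight, and they point out that their proof does not cover schedules slower than logarithmic.

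Our main result, Theorem 3.1, is that ergodicity suffices for reversible proposals, monotone schedules and absolutely continuous initial laws. It covers every symmetric $Q$ and allows unbounded costs and barriers. When the barriers and the initial density are bounded, it gives an explicit error bound that involves a single hitting time of the proposal chain in place of any mixing quantity. Theorem 3.4 gives exact criteria for the blind rule with any ergodic proposal, reversible or not, and contains the convergence result of [8].

Under their additional hypotheses, several of the works above allow faster cooling than Theorem 3.1. Proposition 4.1 shows that no such gain is possible in general. In particular, Hajek's criterion fails on countable spaces.

Several ingredients are borrowed. The variational form of effective resistance and its monotonicity are classical [13]. The telescoping in Lemma 3.2 is modelled on the regret analysis of gradient descent [17]. Lemma 3.3 is an elementary comparison in the spirit of the filling scheme [4] and of the use of unnormalized Gibbs weights in [7, Lemma 5]. Nondecreasing conductances are combined with functional inequalities in [14]. He *et al.* [11] recently used electrical energy to measure how well finite-state annealing tracks a prescribed path of distributions. Our argument does not track the Gibbs distributions. It follows the resistance between the current law and one fixed target.

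## II. Algorithm

Let $(\Omega,\mathcal F,\tau)$ be a probability space and let $U=-\log\pi:\Omega\to\mathbb R$ be a measurable *cost*. Put
$$U_*=\operatorname{ess\,inf}U\ge-\infty,\qquad \Omega_0=\{U=U_*\}.$$
The set $\Omega_0$ may be null or empty.

Moves are proposed by a Markov kernel $K$ with $\tau K=\tau$. Write $\Theta(dx,dy)=\tau(dx)K(x,dy)$. The kernel is *reversible* if $\Theta$ is symmetric. It is *ergodic* if $K1_A=1_A$ a.e. implies $\tau(A)\in\{0,1\}$. We use the standard fact that this is equivalent to ergodicity of the shift under the law of the stationary chain [5, Ch. 5]. By Birkhoff's theorem, a chain with ergodic kernel and absolutely continuous initial law a.s. visits any given set of positive measure infinitely often.

Let $H:\Omega^2\to\mathbb R$ be measurable and symmetric, with $H(x,y)\ge U(x)$. Put
$$\bar H=\operatorname{ess\,sup}_\Theta H,\qquad \Delta=\bar H-U_*\in[0,\infty].$$
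A *schedule* always means a real sequence $0\le\phi(1)\le\phi(2)\le\cdots$ tending to infinity. The acceptance probability is
$$\xi_t(x,y)=e^{-\phi(t)(H(x,y)-U(x))}.\tag{1}$$

**Algorithm**

1. Draw $x(0)$ from a law having a density $p$ with respect to $\tau$.
2. For $t=1,2,\dots$:
   - 2.1 Draw $y$ from $K(x(t-1),\cdot)$.
   - 2.2 Set $x(t)=y$ with probability $\xi_t(x(t-1),y)$, and $x(t)=x(t-1)$ otherwise.

In the notation of [8], $H=-\log(Q\pi_{x(0)})$. The *Metropolis rule* is $H(x,y)=\max(U(x),U(y))$, and then $\Delta$ is the essential oscillation of $U$. The *blind rule* is $H\equiv\ell$ for a constant $\ell\ge\sup U$. If $\Omega$ is countable and $\tau$ charges every point, all initial laws are allowed.

The speed of the schedule is measured by
$$\Lambda_T(c)=\sum_{t=1}^Te^{-c\phi(t)},\qquad \Lambda(c)=\Lambda_\infty(c),\qquad c^*=\limsup_{t\to\infty}\frac{\log t}{\phi(t)}.$$
We have $\Lambda(c)=\infty$ for $c<c^*$, since $\Lambda_T(c)\ge Te^{-c\phi(T)}$ when $c\ge0$. We have $\Lambda(c)<\infty$ for $c>c^*$, by comparison with $\sum t^{-a}$ for some $a>1$.

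Let $M_t$ be the transition kernel of step $t$. Since $M_t\le I+K$, it preserves absolute continuity, and we write $hM_t$ for the density of $(h\tau)M_t$. If $K$ is reversible or the rule is blind, then
$$e^{-\phi(t)U}M_t=e^{-\phi(t)U},\tag{2}$$
whether or not this function is integrable. In the first case, (2) holds because $e^{-\phi(t)U(x)}\xi_t(x,y)$ is symmetric. In the second it holds because this product is constant and $\tau K=\tau$. Single integrals below are taken with respect to $\tau$.

## III. Proof of Convergence

Let $(y_k)_{k\ge0}$ be the Markov chain with kernel $K$ and initial density $p$, and let $\sigma_v=\inf\{k\ge0:U(y_k)\le v\}$.

**Theorem 3.1.** *Let $K$ be reversible and ergodic.*

*(a) If $c^*\ge\Delta$, then $U(x(t))\to U_*$ in probability. More precisely, let $u>U_*$. Then $\mathbb P(U(x(t))\ge u)\to0$ if $\bar H<\infty$ and $\Lambda(\bar H-u)=\infty$, or if $\bar H=c^*=\infty$.*

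*(b) If $\bar H<\infty$ and $p\le m$, then for all $v<u$ and all integers $n,T\ge1$,*
$$\mathbb P\big(U(x(T))\ge u\big)\le\mathbb P(\sigma_v\ge n)+2\sqrt{mn\,\frac{n+\Lambda_T(\bar H-v)}{\Lambda_T(\bar H-u)}}.\tag{3}$$

*Proof:* We use two lemmas, proved afterwards. Lemma 3.2 produces one time at which the law of the algorithm is good. Lemma 3.3 shows that further cooling cannot spoil it.

*Step 1: a target at finite resistance.* Fix $v<u$, $m>0$, $n\ge1$ and $\ell\in\mathbb R$. Put $\delta=\Theta(H>\ell)$ and
$$\mathcal E_0(\psi)=\frac12\iint_{H\le\ell}(\psi(x)-\psi(y))^2\,d\Theta .$$
Consider the event
$$A=\{p(y_0)\le m,\ \ \sigma_v<n,\ \ H(y_k,y_{k+1})\le\ell\text{ for all }k<n\}.$$
On $\{p(y_0)\le m\}$, the law of the path is at most $m$ times the stationary law. Hence
$$\mathbb P(A^c)\le\mathbb P(p(y_0)>m)+\mathbb P(\sigma_v\ge n)+mn\delta.\tag{4}$$

Let $h_0$ and $\nu$ be the densities of $\mathbb P(y_0\in\cdot\,,A)$ and $\mathbb P(y_{\sigma_v}\in\cdot\,,A)$. Both have integral $\mathbb P(A)$ and vanish outside $\{U\le\ell\}$. Moreover $h_0\le\min(p,m)$, $\nu\le mn$, and $\nu$ vanishes outside $\{U\le v\}$. For bounded $\psi$, the Cauchy–Schwarz inequality gives
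$$\Big|\int(h_0-\nu)\psi\Big|\le\sum_{k<n}\mathbb E\big[|\psi(y_k)-\psi(y_{k+1})|\,1_A\big]\le n\sqrt{2m\,\mathcal E_0(\psi)}.$$
So Lemma 3.2 applies with $R=2mn^2$.

*Step 2: a general bound.* Fix $S\ge1$. We have
$$\int e^{-\phi(t)(\ell-U)}\nu^2\le mn\,e^{-\phi(t)(\ell-v)},$$
so the constant $B_S$ of Lemma 3.2 is at most
$$B=2mn\,\big(n+\Lambda_S(\ell-v)\big).$$
Let $h_t$ be the functions given by that lemma, and put $\chi_t=\int h_{t-1}^2e^{\phi(t)(U-u)}$. The first inequality of (7) gives
$$\sum_{t\le S}e^{-\phi(t)(\ell-u)}\chi_t\le2B.$$
Hence $\chi_s\le2B/\Lambda_S(\ell-u)$ for some $s\le S$.

Since $h_0\le p$ and $h_t\le h_{t-1}M_t$, the density of $x(s-1)$ is $h_{s-1}$ plus a nonnegative remainder. By the second inequality of (7), the remainder has mass at most $1-\int h_S\le\mathbb P(A^c)+\sqrt{\delta B}$. Applying (10) of Lemma 3.3 to $h_{s-1}$, we obtain, for every $T\ge S$,
$$\mathbb P\big(U(x(T))\ge u\big)\le\mathbb P(A^c)+\sqrt{\delta B}+\sqrt{\frac{2B}{\Lambda_S(\ell-u)}}.\tag{5}$$
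With $\ell=\bar H$ and $S=T$ we have $\delta=0$, and (4) and (5) prove (b).

*Step 3: choice of the parameters.* We prove the second assertion of (a). It implies the first, because $\bar H-u<\Delta$ when $\bar H$ is finite. If $\bar H<u$, then $U<u$ a.e. and there is nothing to prove. Assume $\bar H\ge u$, and fix $v\in(U_*,u)$ and $\varepsilon>0$.

By ergodicity $\sigma_v<\infty$ a.s. Choose $m$ and $n$ so that the first two terms of (4) add up to at most $\varepsilon$. Then choose an integer $r\ge1$ and a number $\theta>0$ with
$$4mn\,e^{-(u-v)\phi(r)}\le\varepsilon^2/2,\qquad 4mn(n+r)/\theta\le\varepsilon^2/2.$$

Let $\ell\ge u$ satisfy $\Lambda(\ell-u)=\infty$, and let $S$ be the first index with $\Lambda_S(\ell-u)\ge\theta$. Splitting the sum at $r$ gives
$$\Lambda_S(\ell-v)\le r+e^{-(u-v)\phi(r)}\Lambda_S(\ell-u),$$
so the last term of (5) is at most $\varepsilon$. Also $\Lambda_S(\ell-v)\le\Lambda_S(\ell-u)\le\theta+1$. Therefore
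$$\limsup_{T\to\infty}\mathbb P\big(U(x(T))\ge u\big)\le2\varepsilon+mn\delta+\sqrt{2mn(n+\theta+1)\,\delta}.$$

The numbers $m,n,\theta$ do not depend on $\ell$. If $\bar H<\infty$, take $\ell=\bar H$, so that $\delta=0$. If $\bar H=c^*=\infty$, every $\ell\ge u$ is admissible, and $\delta\to0$ as $\ell\to\infty$. In both cases the upper limit is at most $2\varepsilon$. □

**Lemma 3.2.** *Let $K$ be reversible, and let $\ell,\delta,\mathcal E_0$ be as in Step 1. Let $h_0,\nu\ge0$ be bounded, vanish outside $\Gamma=\{U\le\ell\}$, have equal integrals, and satisfy*
$$\Big(\int(h_0-\nu)\psi\Big)^2\le R\,\mathcal E_0(\psi)\quad\text{for all bounded }\psi,\tag{6}$$
*where $0\le R<\infty$. Put $w_t=e^{-\phi(t)(\ell-U)}$ and $B_S=R+2\sum_{t=1}^S\int w_t\nu^2$. Then there are functions $0\le h_t\le h_{t-1}M_t$, $t\ge1$, such that for every $S\ge1$,*
$$\sum_{t=1}^S\int w_th_{t-1}^2\le2B_S,\qquad\Big(\int(h_0-h_S)\Big)^2\le\delta B_S.\tag{7}$$

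*Proof:* We modify the algorithm on $\Gamma$. A proposal $(x,y)$ with $H(x,y)\le\ell$ is treated as before, and it necessarily has $y\in\Gamma$. After a proposal with $H(x,y)>\ell$, the process is killed with probability $w_t(x)$ and otherwise stays at $x$. For such a proposal $\xi_t(x,y)\le w_t(x)\le1$. The modified sub-Markov kernel therefore satisfies $\tilde M_t\le M_t$.

Put $h_t=h_{t-1}\tilde M_t$. Each $h_t$ vanishes outside $\Gamma$, and it is bounded because $\tilde M_t\le I+K$.

Define conductances and a killing rate by
$$C_t(x,y)=e^{\phi(t)(\ell-H(x,y))}1_{\{H(x,y)\le\ell\}},\qquad\kappa(x)=1_\Gamma(x)\,K\big(x,\{y:H(x,y)>\ell\}\big).$$
Then $\int\kappa\le\delta$. For $x\in\Gamma$ and bounded $\psi$,
$$\psi(x)-\tilde M_t\psi(x)=w_t(x)\Big[\int_\Omega K(x,dy)\,C_t(x,y)(\psi(x)-\psi(y))+\kappa(x)\psi(x)\Big].$$
For $t\ge1$ let
$$\mathcal E_t(\psi)=\frac12\iint C_t(x,y)(\psi(x)-\psi(y))^2\,d\Theta+\int\kappa\psi^2,$$
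and let $\mathcal E_t(\cdot,\cdot)$ be the associated bilinear form. For $t\ge0$, let $\mathcal D_t$ be the vector space of bounded measurable $\psi$ with $\mathcal E_t(\psi)<\infty$, and put
$$N_t(g)=\sup_{\psi\in\mathcal D_t}\Big\{2\int g\psi-\mathcal E_t(\psi)\Big\}\ge0.$$
Since $\phi$ is nonnegative and nondecreasing, $\mathcal E_0\le\mathcal E_1\le\cdots$. Hence $N_t\le N_{t-1}$. By (6), $N_0(h_0-\nu)\le R$.

Fix $t\ge1$ and put $f=w_th_{t-1}$. The function $f$ is bounded, and so is $C_t(x,y)f(x)\le h_{t-1}(x)$. Thus $f\in\mathcal D_t$, and the symmetry of $C_t$ and $\Theta$ gives
$$\int(h_{t-1}-h_t)\psi=\mathcal E_t(f,\psi),\qquad\psi\in\mathcal D_t.\tag{8}$$
Completing the square with (8), we get
$$2\int(h_t-\nu)\psi-\mathcal E_t(\psi)=\Big[2\int(h_{t-1}-\nu)(\psi+f)-\mathcal E_t(\psi+f)\Big]-2\int(h_{t-1}-\nu)f+\mathcal E_t(f).$$

The bracket is at most $N_t(h_{t-1}-\nu)\le N_{t-1}(h_{t-1}-\nu)$. Taking $\psi=f$ in (8) and using $h_tf\ge0$ gives $\mathcal E_t(f)\le\int h_{t-1}f$. So the two terms after the bracket add up to at most
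$$-\int w_th_{t-1}^2+2\int w_t\nu h_{t-1}\le-\frac12\int w_th_{t-1}^2+2\int w_t\nu^2.$$
Taking the supremum over $\psi$ and iterating in $t$ yields
$$N_S(h_S-\nu)+\frac12\sum_{t=1}^S\int w_th_{t-1}^2\le B_S.\tag{9}$$

This proves the first inequality of (7). For the second, test $N_S$ with the constant $\psi=-a$, whose energy is at most $a^2\delta$. Since $\int\nu=\int h_0$, (9) gives $2a\int(h_0-h_S)-a^2\delta\le B_S$ for every real $a$. Optimizing over $a$ finishes the proof. □

**Lemma 3.3.** *Assume (2). For $u\in\mathbb R$ and $\eta>0$ put*
$$g_t=\eta\,e^{\phi(t)(u-U)},\qquad\Psi_t(h)=\int(h-g_t)_++\int_{U\ge u}g_t.$$
*Let $h\ge0$ be integrable, let $1\le s\le T$, and let $h'=hM_s\cdots M_T$. Then $\Psi_T(h')\le\Psi_s(h)$, and*
$$\int_{U\ge u}h'\le\Big(\int h^2e^{\phi(s)(U-u)}\Big)^{1/2}.\tag{10}$$

*Proof:* By (2), $hM_t\le g_t+(h-g_t)_+M_t$. Since $M_t$ preserves integrals, $\Psi_t(hM_t)\le\Psi_t(h)$. Next,
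$$\Psi_t(h)=\int_{U<u}(h-g_t)_++\int_{U\ge u}\max(h,g_t).$$
The function $g_t$ is nondecreasing in $t$ on $\{U<u\}$ and nonincreasing on $\{U\ge u\}$. So $\Psi_{t+1}(h)\le\Psi_t(h)$, and the first claim follows by induction.

The same formula shows that $\int_{U\ge u}h'\le\Psi_T(h')$. Finally $(h-g_s)_+\le h^2/(4g_s)$, and $g_s\le\eta$ on $\{U\ge u\}$. Hence
$$\Psi_s(h)\le\frac1{4\eta}\int h^2e^{\phi(s)(U-u)}+\eta.$$
Minimizing over $\eta$ gives (10). □

We turn to the blind rule, for which reversibility can be dropped and the criterion is exact for each individual problem.

**Theorem 3.4.** *Let $K$ be ergodic, let $H\equiv\ell\ge\sup U$, and suppose that $U$ is not a.e. constant. Put $D=\ell-U$ and $F=\{x:\Lambda(D(x))<\infty\}$.*

*(a) $U(x(t))\to U_*$ in probability for every initial density if and only if $\tau(F\setminus\Omega_0)=0$.*

*(b) $U(x(t))\to U_*$ almost surely for every initial density if and only if $\tau(F\setminus\Omega_0)=0<\tau(F)$.*

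*(c) If $\tau(F)=0<\tau(\Omega_0)$, the law of $x(t)$ converges in total variation to $\tau(\cdot\mid\Omega_0)$.*

*Proof:* Let $V_{k,t}$ be independent uniform variables on $[0,1]$, independent of $(y_k)$. Acceptance does not depend on the proposed point, so we may realize the algorithm as $x(t)=y_{k(t)}$. Here $k(0)=0$, and a counter standing at $k$ advances at time $t$ exactly when
$$V_{k,t}\le e^{-\phi(t)d_k},\qquad d_k=D(y_k).\tag{11}$$
By the second Borel–Cantelli lemma, the counter a.s. does not stop forever at an index with $y_k\notin F$. We distinguish three cases, which together give (a), (b) and (c).

*Case 1: $\tau(F\setminus\Omega_0)>0$.* Take $p=1$. By (2), $M_t$ maps measures equivalent to $\tau$ to measures equivalent to $\tau$. So $x(s)\in F\setminus\Omega_0$ has positive probability for every $s$. Choose $s$ with $\phi(s)>0$. On $F$ we have $D>0$ and $\prod_{t>s}(1-e^{-\phi(t)D})>0$. With positive probability the algorithm thus stays forever at a point of cost greater than $U_*$, and convergence in probability fails.

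*Case 2: $\tau(F\setminus\Omega_0)=0<\tau(F)$.* Then $\tau(\Omega_0)>0$ and $\Lambda(\ell-U_*)<\infty$. By the first Borel–Cantelli lemma, only finitely many moves are accepted from points of $\Omega_0$. Since $y_k\in\Omega_0$ infinitely often, the counter stops. It stops at a point of $F$, which a.s. lies in $\Omega_0$. This is almost sure convergence.

*Case 3: $\tau(F)=0$.* Now $k(t)\to\infty$, so $x(t)$ visits any given set of positive measure infinitely often. Since $U$ is not a.e. constant, almost sure convergence fails. We claim that for every $s\ge0$ and all probability densities $h,h'$,
$$\|(h-h')M_{s+1}\cdots M_T\|_1\to0\qquad(T\to\infty).\tag{12}$$

Let $\mathbf P$ be the stationary law of the proposal path $\omega=(y_k)$, and let $\vartheta$ be the shift. For $\mathbf P$-a.e. path, $\Lambda(d_k)=\infty$ for all $k$, and $\sup_kd_k=\ell-U_*\in(0,\infty]$. This supremum is attained infinitely often if $\tau(\Omega_0)>0$, and never otherwise. In both cases $(d_k)$ satisfies the hypotheses of Lemma 3.5 below.

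Let $G_T(\omega,\cdot)$ be the conditional law of $y_{k(T)}$ given $\omega$, when the counter starts from $0$ at time $s$. Then $G_T(\vartheta\omega,\cdot)$ is the corresponding law when it starts from $1$. By Lemma 3.5,
$$\|G_T(\omega,\cdot)-G_T(\vartheta\omega,\cdot)\|\to0\quad\text{for a.e. }\omega,$$
where $\|\cdot\|$ is the total variation norm.

Let $\mathcal Z$ be the set of finite signed measures $\rho\ll\mathbf P$ with $\|\rho G_T\|\to0$. It is a closed subspace of $L^1(\mathbf P)$. By dominated convergence it contains $\rho-\rho\circ\vartheta^{-1}$ for every $\rho\ll\mathbf P$. A bounded function annihilating $\mathcal Z$ is therefore a.e. shift invariant, and hence constant. By the Hahn–Banach theorem, $\mathcal Z$ contains every $\rho\ll\mathbf P$ of total mass zero. The choice $\rho=(h-h')(y_0)\,\mathbf P$ gives (12).

Apply (12) with $h$ the density of $x(s)$ and $h'=1_{\{U\le v\}}/\tau(U\le v)$, where $U_*<v<u$. By (10),
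$$\limsup_{T\to\infty}\mathbb P\big(U(x(T))\ge u\big)\le\Big(\frac{e^{-\phi(s+1)(u-v)}}{\tau(U\le v)}\Big)^{1/2}.$$
Letting $s\to\infty$ proves convergence in probability.

If $\tau(\Omega_0)>0$, take instead $h'=1_{\Omega_0}/\tau(\Omega_0)$, and use Lemma 3.3 with $u=U_*$ and $\eta=1/\tau(\Omega_0)$. Then $g_t\ge h'$ and $\Psi_t(\cdot)=\int\max(\cdot\,,g_t)$. With $h''=h'M_{s+1}\cdots M_T$,
$$1+\tfrac12\|h''-h'\|_1=\int\max(h'',h')\le\Psi_T(h'')\le\Psi_{s+1}(h')=\int g_{s+1}.$$
The right side tends to $1$ as $s\to\infty$. Together with (12), this proves (c). □

**Lemma 3.5.** *Let $d_0,d_1,\ldots\ge0$ be fixed numbers and let $\bar d_k=\max_{j\le k}d_j$. Suppose that $\Lambda(d_k)=\infty$ for all $k$, and that $d_k=\bar d_k>0$ for infinitely many $k$. Start two counters at time $s$, one from $0$ and one from $1$, both driven by (11) with the same variables $V_{k,t}$. Almost surely they coincide from some time on.*

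*Proof:* For $k\ge1$, let $a_k$ and $b_k$ be the times at which the counters started from $1$ and from $0$, respectively, reach $k$. These times are a.s. finite. We have $a_1=s<b_1$ and
$$a_{k+1}=\min\{t>a_k:V_{k,t}\le e^{-\phi(t)d_k}\},$$
with the same recursion for $b_k$. Hence $a_k\le b_k$ for all $k$, and equality persists once it occurs.

Let $\mathcal G_k$ be the $\sigma$-field generated by the $V_{j,t}$ with $j<k$, and measure the delay between the counters by
$$L_k=\sum_{a_k<t\le b_k}e^{-\phi(t)\bar d_k}.$$
Since $\bar d_{k+1}\ge\bar d_k$,
$$L_{k+1}\le L_k+\sum_{b_k<t\le b_{k+1}}e^{-\phi(t)\bar d_k}-\sum_{a_k<t\le a_{k+1}}e^{-\phi(t)\bar d_k}.\tag{13}$$
For $t>a_k$ we have $\mathbb P(a_{k+1}=t\mid\mathcal G_k)=e^{-\phi(t)d_k}\,\mathbb P(a_{k+1}\ge t\mid\mathcal G_k)$. Therefore
$$\mathbb E\Big[\sum_{a_k<t\le a_{k+1}}e^{-\phi(t)\bar d_k}\,\Big|\,\mathcal G_k\Big]=\mathbb E\big[e^{-\phi(a_{k+1})(\bar d_k-d_k)}\,\big|\,\mathcal G_k\big].$$
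The same identity holds for $b$, and its right side is no larger because $b_{k+1}\ge a_{k+1}$. The same computation at index $0$ gives $\mathbb EL_1\le1$. By (13), $(L_k)$ is a nonnegative supermartingale, so $\sup_kL_k<\infty$ a.s.

Now let $k$ be a large index with $d_k=\bar d_k$. Since $a_k\ge s+k-1$ and $\bar d_k$ is bounded away from zero, $e^{-\phi(t)d_k}\le\frac12$ for all $t>a_k$. If the leading counter is still at $k$ at time $b_k$, the two leave together. Thus
$$\mathbb P(a_{k+1}=b_{k+1}\mid\mathcal G_k)\ge\prod_{a_k<t\le b_k}\big(1-e^{-\phi(t)d_k}\big)\ge e^{-2L_k}.$$
These conditional probabilities a.s. have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, $a_{k+1}=b_{k+1}$ for some $k$. □

Theorem 3.4 also covers non-Markovian proposals. Any stationary ergodic sequence of candidates is included by taking $\Omega$ to be its path space and $K$ the deterministic shift.

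## IV. Further Details About $\Delta$ and the Rate of Convergence

On a finite space with no nonglobal local minimum, Hajek's theorem gives convergence of the Metropolis rule under every schedule. One might therefore hope to replace $\Delta$ in Theorem 3.1 by a depth. This is impossible.

**Proposition 4.1.** *Fix a schedule with $c^*<\infty$, and fix $\varepsilon\in(0,1)$. There are a countable set $\Omega$, an irreducible kernel $K$ reversible with respect to a probability $\tau$, a cost $U$ and a point $o$ such that:*

1. *$U(o)=0$, and $\varepsilon/2\le U\le c^*+\varepsilon$ elsewhere;*
2. *$K(x,o)>0$ for every $x$, so that there is no nonglobal local minimum;*
3. *from a suitable starting point, the Metropolis algorithm never visits $o$ with probability at least $1-\varepsilon$.*

*Proof:* Let $\Omega=\{o,1,2,\dots\}$ and $u_j=\varepsilon(1+1/j)/2$. Put $U(o)=0$ and
$$U(2j-1)=u_j,\qquad U(2j)=c^*+\frac{u_j+u_{j+1}}2\qquad(j\ge1).$$
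First run the Metropolis algorithm from $1$ with the kernel $K_0(i,i+1)=\frac18$, $K_0(i+1,i)=\frac14$, the remaining mass being on the diagonal. We show that the total time $n_i$ spent at each $i$ is a.s. finite. Put $\gamma_j=(u_j-u_{j+1})/2>0$.

The move $2j+1\to2j$ raises the cost by $c^*+\gamma_j$. Since $\Lambda(c^*+\gamma_j)<\infty$, it occurs finitely often. Crossings of an edge alternate in direction, so the move $2j\to2j+1$ also occurs finitely often. That move is downhill and has conditional probability $\frac18$ whenever the chain is at $2j$. Lévy's lemma gives $n_{2j}<\infty$.

If $n_{2j-1}$ were infinite, the chain would then stay at $2j-1$ from some time on. But the move $2j-1\to2j$ has probability $\frac18\min(1,e^{-\phi(t)(c^*-\gamma_j)})$, which is not summable. Hence $n_{2j-1}<\infty$ a.s.

Choose integers $r_i\ge1$ with $\mathbb P(n_i>r_i)\le\varepsilon2^{-i-1}$, and put $\delta_i=\varepsilon2^{-i-1}/r_i$. Obtain $K$ from $K_0$ by moving mass $\delta_i$ from $(i,i)$ to $(i,o)$. Set $K(o,i)=2^{-i}\delta_i$, with the remaining mass at $(o,o)$. This kernel is irreducible, and it is reversible for $\tau(o)=\frac12$, $\tau(i)=2^{-i-1}$.

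Couple the two algorithms so that they agree until $o$ is first proposed. Suppose this proposal is made from $i$. Then either it occurs during the first $r_i$ steps taken from $i$, or $n_i>r_i$. So the probability of ever reaching $o$ is at most $\sum_i(r_i\delta_i+\varepsilon2^{-i-1})=\varepsilon$. □

Theorem 3.1 and Proposition 4.1 together characterize the schedules that work for a whole class of problems.

**Corollary 4.2.** *Let $0<\Delta_0\le\infty$. A schedule makes the Metropolis algorithm converge in probability for all reversible ergodic kernels, all initial densities and all costs of oscillation at most $\Delta_0$ if and only if*
$$\liminf_{t\to\infty}\frac{\phi(t)}{\log t}\le\frac1{\Delta_0}.$$
*The condition remains necessary if only countable problems without nonglobal local minima are considered.*

*Proof:* The condition says that $c^*\ge\Delta_0$, so Theorem 3.1 gives sufficiency. If $c^*<\Delta_0$, apply Proposition 4.1 with $\varepsilon<\min(1,\Delta_0-c^*)$. □

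We finally comment on the rate. Let $K$ be reversible and ergodic, let $p$ be bounded, and let $\phi(t)=\lfloor\log_\mu t\rfloor$ with $\log\mu>\Delta$. For $0\le c<\log\mu$, the sum $\Lambda_T(c)$ has order $T^{1-c/\log\mu}$. For $U_*<v<u\le\bar H$ and $n\le T^{1-(\bar H-v)/\log\mu}$, the bound (3) becomes
$$\mathbb P\big(U(x(T))\ge u\big)\le\mathbb P(\sigma_v\ge n)+O\big(\sqrt n\;T^{-(u-v)/(2\log\mu)}\big).$$
Thus a finite moment of $\sigma_v$, of any positive order, gives a polynomial rate. We do not claim that the exponent is optimal.

## V. Applications

### A. Blind Annealing of Images

In [8], $\Omega$ is finite and $K$ changes the assignment of one random pixel. This kernel is irreducible, and $\tau$ is the normalized positive solution of the linear system (2) of that paper. Theorem 3.4 applies to both filtering and segmentation, since it does not require reversibility.

Regard $a=q\pi_{x(0)}$ as a fixed constant, where $q=\min\pi/\max\pi$. Then $D(x)=\log(\pi_x/a)$. For an integer $\mu\ge2$ and $\phi(t)=\lfloor\log_\mu t\rfloor$,
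$$\Lambda(c)=(\mu-1)\sum_{k\ge0}(\mu e^{-c})^k,\qquad F=\{x:\pi_x>\mu a\}.$$
Let $\pi'>\pi''$ be the two largest values of $\pi$. Theorem 3.4 and its proof give the following.

| Range of $\mu$ | Behaviour |
|---|---|
| $\mu a<\pi''$ | Convergence in probability fails for some initial law. |
| $\pi''\le\mu a<\pi'$ | The algorithm a.s. stops at a global maximum. |
| $\pi'\le\mu a$ | The law tends to $\tau(\cdot\mid\Omega_0)$, but every configuration is a.s. visited infinitely often. |

In particular, for large $\mu$ the words "almost surely" in [8, Theorem 3.1] must be read as convergence in distribution, which is what the proof there studies. The exponent $\kappa$ in formula (8) of that paper can be replaced by $1$, whatever the number of pixels. In this finite setting, the threshold for convergence in probability also follows from the classical theory [10], [15], [16].

### B. Continuous Spaces

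Theorem 3.1 applies to kernels that satisfy none of the usual mixing hypotheses. An example is the proposal $x\mapsto x\pm\alpha$ on $\mathbb R/\mathbb Z$, with equiprobable signs and $\alpha$ irrational. It is reversible and ergodic for Lebesgue measure. All its iterates are singular, and its eigenvalues $\cos2\pi k\alpha$ accumulate at $1$.

The theorem also applies to random walk proposals, although their invariant measure is infinite.

**Corollary 5.1.** *Let $U:\mathbb R^d\to\mathbb R$ be Borel, with $\int_{\mathbb R^d} e^{-\beta U(x)}dx<\infty$ for some $\beta>0$. Let the proposed increments have a symmetric density that is positive in a neighbourhood of $0$. Let the schedule satisfy $\liminf\phi(t)/\log t=0$. Then, from every starting point, the cost along the Metropolis algorithm converges in probability to the Lebesgue essential infimum of $U$.*

*Proof:* Let $\tau$ be proportional to $e^{-\beta U}dx$, and let $K$ be the Metropolis kernel at inverse temperature $\beta$. It is reversible. If $K1_A=1_A$ a.e., then $1_A(x)=1_A(y)$ for a.e. pair $(x,y)$ within some fixed distance. So $1_A$ is a.e. constant, and $K$ is ergodic.

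When $\phi(t)\ge\beta$, step $t$ of the given algorithm is the Metropolis step with proposal $K$ and inverse temperature $\phi(t)-\beta$. Neither subtracting $\beta$ nor shifting time affects the property $c^*=\infty$.

At the starting point, the probability of accepting a move at time $t$ is at least $be^{-c\phi(t)}$ for some $b,c>0$. This is not summable, so a first move is accepted at a finite time. Conditionally on that time, the law of the state is absolutely continuous from then on. Apply Theorem 3.1(a) from any later time at which $\phi\ge\beta$, and conclude by dominated convergence. □

No continuity or coercivity of $U$ is needed here, and its local minima may have unbounded depths.
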